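# Perfect Membership Inference from One Self-Attention Layer in Federated Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A dishonest server in Federated Learning (FL) can choose the weights of a language model so that a client's gradient reveals whether the client holds a target text. Vu, Nguyen, Jeter and Thai showed that two fully connected layers allow this with advantage 1. Their guarantee for a self-attention layer is weaker: it needs independent, separated tokens and deteriorates as the dataset grows.

We show that one self-attention layer also allows perfect inference, and we determine how many heads this takes. Two heads of dimension two achieve advantage arbitrarily close to 1 on continuous data, and exactly 1 on generic word-plus-position embeddings, for every dataset size. For unit-norm tokens in $\mathbb R^d$, $d+1$ heads of dimension one identify the whole target, up to token order, under every distribution. Both counts are optimal among attacks that observe which neurons fire. In particular, for long sequences there are distributions on which $d+1$ heads have advantage 1, while $d$ heads of any dimension and precision have arbitrarily small advantage.

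## 1 INTRODUCTION

FL lets clients fine-tune a Large Language Model (LLM) on text that they never hand over. The server receives only gradients, but it also picks the weights at which they are computed. In an active membership inference (AMI) attack, it uses this freedom to learn whether a target sequence $T$ belongs to a client's dataset.

Vu et al. (2024) analyzed this threat for fully connected (FC) layers and for self-attention. In both cases they aim to build a neuron that fires on the target and on nothing else. Their Theorem 1 achieves this with two FC layers. Their Theorem 2, for attention, builds four heads of dimension about $d$ in time $O(d^3)$, and its guarantee has three limitations. It assumes independent, separated tokens. It decays exponentially in the number of tokens held by the client. Finally, it concerns one token of $T$, which other sentences may share.

We ask which of these limitations are inherent to attention. Our contributions are as follows.

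- **Two heads.** We give an attack with two heads and one neuron whose guarantee needs neither independence nor separation (Theorem 1). For every dataset size, its advantage tends to 1 on continuous data and equals 1 on generic word-plus-position embeddings.
- **Every distribution.** For unit-norm tokens, $d+1$ one-dimensional heads identify the entire target up to token order, however much the sentences overlap (Theorem 2).
- **Matching lower bounds.** Among attacks that observe which neurons fire, one head cannot replace two, and $d$ heads cannot replace $d+1$ (Theorem 3). This holds even if the server knows the distribution and has unlimited time, precision, head dimension and output neurons.

**Organization.** Sect. 2 covers earlier work and notation, and Sect. 3 the threat model. The attacks are in Sect. 4 and the lower bounds in Sect. 5. Sect. 6 concludes. Proofs are in the Appendix.

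## 2 BACKGROUND, RELATED WORKS, AND NOTATIONS

**The known guarantee for attention.** Suppose the client holds $n$ sequences of $l$ i.i.d. tokens of norm at most $M$. Suppose each sequence is $\Delta$-separated, meaning $x_i\cdot x_i-x_i\cdot x_j\ge\Delta$ for $i\ne j$. If $\beta\Delta\ge 2/l+\log(2(l-1)l\beta M^2)$, Vu et al. (2024) obtain

$$\mathbf{Adv}\ \ge\ P_{\rm proj}+P_{\rm proj}^{2nl}-P_{\rm box}-1. \tag{1}$$

Here $P_{\rm proj}$ is the probability that the component of a token along an independent token is smaller than $1/(\beta lM)$. The term $P_{\rm box}$ is the probability that a token is within $\ell_\infty$-distance $6M(l-1)e^{2/l-\beta\Delta}$ of the mean token. Whenever $P_{\rm proj}<1$, the bound is negative for large $n$. Nguyen et al. (2025) extend the analysis to locally private data with a bound of the same form. We know of no stronger guarantee for this layer in this game.

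**Related works.** Active attacks in FL go back to Nasr et al. (2019). Pichler et al. (2022) and Nguyen et al. (2023) give one-round attacks through FC layers. Fowl et al. (2023) and Feng and Tramèr (2024) corrupt transformers so that attention marks the tokens of a sequence and FC layers capture them. Petrov et al. (2024) and Deng et al. (2026) test whether an embedding lies in the span of a gradient matrix, which is informative when that span is a proper subspace.

Lower bounds on the number of heads at unlimited precision are known for Boolean functions such as parity (Hsu, 2026; Hsu and Xu, 2026; Rajaraman et al., 2026; Viswanathan et al., 2026). Our task is only to recognize one sequence, and the obstruction comes from the geometry of a frozen embedding.

We borrow several ideas. Subtracting two heads, with a query that annihilates a target token, is due to Vu et al. The span test in Sect. 4.1 is a forward-pass relative of the test of Petrov et al. Viewing attention as the gradient of a log-sum-exp is standard (Ramsauer et al., 2021). Separating multisets by generic analytic features appears in Amir et al. (2023).

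**Notations.** A sequence is $X=(x_1,\dots,x_l)$ with tokens $x_j\in\mathbb R^d$, and $d\ge2$ throughout. The target is $T=(t_1,\dots,t_l)$. We write $S$ for the unit sphere and $L(X)=\operatorname{span}\{x_i-x_j\}$. Define

$$K_X(k)=\log\sum_{j}e^{k\cdot x_j},\qquad m_X(k)=\nabla K_X(k)=X\operatorname{softmax}(X^\top k).$$

Thus $m_X(k)$ is the mean of the tokens under weights proportional to $e^{k\cdot x_j}$, and its Jacobian is their covariance matrix. We write $\operatorname{Var}_{X,k}(a)$ for the variance of $a\cdot x_j$ under these weights.

The layer is the one studied by Vu et al.:

$$Y=\operatorname{ReLU}\Big(\sum_{h=1}^H W_O^hW_V^hX\operatorname{softmax}\big(X^\top W_K^{h\top}W_Q^hX/\sqrt{d_{\rm attn}}\big)+b_O1^\top\Big).$$

At a position holding token $x$, one output neuron has pre-activation $F(x,X)+b_O$, where

$$F(x,X)=\sum_{h=1}^H u_h\cdot m_X(A_hx). \tag{2}$$

Here $A_h=W_K^{h\top}W_Q^h/\sqrt{d_{\rm attn}}$, and $u_h^\top$ is the neuron's row of $W_O^hW_V^h$. The neuron *fires on $X$* if its pre-activation is positive at some position.

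## 3 THE THREAT MODEL

### 3.1 The AMI Security Game

We use the game $\mathsf{Exp}^{\rm AMI}$ of Vu et al. The dataset $D$ consists of $n$ distinct sequences sampled from a distribution $\mathcal D$, and $b$ is a fair bit. If $b=1$, the target $T$ is uniform in $D$. If $b=0$, it is drawn from $\mathcal D$ conditioned on $T\notin D$. The server chooses a model, sets the weights knowing $T$, receives the gradient of the loss on $D$, and outputs $b'$. Its advantage is

$$\mathbf{Adv}=\Pr[b'=1\mid b=1]-\Pr[b'=1\mid b=0].$$

### 3.2 Activation-Based Adversaries

As in the analysis of Vu et al., we assume that a neuron's bias has a non-zero gradient exactly when the neuron fires on some member of $D$. This holds, for example, if the loss has a positive derivative in each of the neuron's outputs. We use nothing else about the later layers. Running times count arithmetic operations once the hyper-parameters are fixed.

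An adversary is *activation-based* if it uses the gradient only to learn which output neurons of the layer fire on $D$. The attention attack of Vu et al. is of this kind, and so are ours.

Each of our attacks builds one neuron from $T$, a Gaussian seed and a hyper-parameter $\tau\in(0,1]$. It returns $b'=1$ exactly when the neuron fires.

**Definition 1 (Isolation).** The attack *isolates $T$ up to a set $E(T)$* if the following hold.

1. For almost every seed, the neuron fires on $T$ for all $\tau$.
2. For each $X\notin E(T)$ and almost every seed, the neuron does not fire on $X$ once $\tau$ is small enough.

Put $P_E=\Pr[D\cap E(T)\neq\emptyset\mid b=0]$.

**Lemma 1.** *Suppose an attack isolates every target $T$ up to $E(T)$. For every $\mathcal D$, $n$ and $\delta>0$, all small enough $\tau$ give*

$$\mathbf{Adv}\ge1-P_E-\delta. \tag{3}$$

*If $\mathcal D$ has finite support, one can fix a seed and a value of $\tau$, depending only on the support, for which (3) holds with $\delta=0$ for all $n$.* (Proof in Appx. A.1)

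The FC attack of Vu et al. likewise has a hyper-parameter that depends on the public dictionary.

## 4 ACTIVE MEMBERSHIP INFERENCE ATTACKS

Both attacks use the fact that the difference of two heads measures a covariance of the tokens. The first uses this to test directions in which the target does not vary. The second uses it to compute a squared distance to the target.

### 4.1 Two-head adversary

Here we assume only that every sequence contains two different tokens. This follows from $\Delta$-separation with $\Delta>0$ and $l\ge2$.

*Initialization.* The adversary $\mathcal A_{\sf Two}$ uses $H=2$, $d_{\rm attn}=2$, one-dimensional values and one output neuron.

*Attack.* Let $v$ be the first non-zero token of $T$. The seed consists of three independent standard Gaussian vectors. Call the first $g$. Project the second onto $v^\perp$ to get $q$, and the third onto $L(T)^\perp$ to get $w$. Set

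$$W_K^1=W_K^2=\sqrt2\begin{bmatrix}g^\top\\(\tau g+w)^\top\end{bmatrix},\qquad W_Q^1=\begin{bmatrix}q^\top/\tau\\ v^\top/\|v\|^2\end{bmatrix},\qquad W_Q^2=\begin{bmatrix}q^\top/\tau\\0\end{bmatrix},$$

$$W_V^1=W_V^2=(\tau g-w)^\top,\qquad W_O^1=1,\quad W_O^2=-1,\qquad b_O=-\tfrac12F(v,T).$$

*Guessing.* Return 1 if the gradient of $b_O$ is non-zero, and 0 otherwise.

**Attack strategy.** At a token that is not a multiple of $v$, the large query coordinate sends both heads to the same token, so their outputs cancel. At $v$ this coordinate vanishes, and the heads compute an average of $\tau^2\operatorname{Var}(g)-\operatorname{Var}(w)$. This is positive on $T$. It is negative on a sequence that varies in a direction in which $T$ does not.

**Attack advantage.** Let $E_1(T)$ consist of the sequences $X$ that either

- contain a negative multiple of $v$, or
- contain a positive multiple of $v$ and satisfy $L(X)\subseteq L(T)$.

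**Lemma 2.** *$\mathcal A_{\sf Two}$ isolates $T$ up to $E_1(T)$.* (Proof in Appx. A.2)

**Theorem 1.** *The two-head adversary $\mathcal A_{\sf Two}$ runs in time $O(dl\min\{d,l\})$. For every $\mathcal D$, $n$ and $\delta>0$ it achieves $\mathbf{Adv}\ge1-P_{E_1}-\delta$, with $\delta=0$ if $\mathcal D$ has finite support. In particular:*

*(a) Suppose that two independent samples from $\mathcal D$, when distinct, almost surely have no pair of collinear non-zero tokens, one from each. Then $P_{E_1}=0$. This holds whenever each token has a density on $\mathbb R^d$ or on $S$, with arbitrary dependence inside a sequence.*

*(b) Suppose that word $a$ of a finite vocabulary, at position $j$, is embedded as $z_a+p_j$, where $l\ge2$ and $d\ge2l+1$. For Lebesgue-almost every table $(z_a),(p_j)$, the advantage is exactly 1 for every distribution of sentences and every $n$.*

(Proof in Appx. A.3)

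Part (b) covers the dimensions $d=768$, $l=32$ used by Vu et al. It applies even when every token of $T$ also occurs in other sentences of $D$.

**Remark 1. Comparison with (1).** In the independent-token model in which (1) is derived, $1-P_{E_1}\ge P_{\rm proj}^{nl}$ whenever the right side of (1) is positive (Appx. A.4). So, as $\tau\to0$, our guarantee is at least the square root of (1). For spherical and Gaussian tokens it tends to 1 in every fixed dimension, whereas Vu et al. let $d\to\infty$. These conclusions and part (a) also hold with $w=0$, which reduces the running time to $O(dl)$.

**Remark 2. Size of the weights.** Consider unit-norm tokens. Suppose that all non-zero distances between tokens of a sequence, from tokens to $\mathbb Rv$, and from token differences to $L(T)$ are at least $\rho_0$. After normalizing $g,q,w$, one can take $1/\tau$ polynomial in $n,l,d,1/\delta$ and $1/\rho_0$ (Appx. A.4).

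### 4.2 Adversary for every distribution of normalized tokens

When sequences share tokens and $L(T)=\mathbb R^d$, the span test gives no information. We now assume that tokens have unit norm, and make no other assumption.

*Initialization.* The adversary $\mathcal A_{\sf Norm}$ uses heads $h=0,\dots,d$, with one-dimensional queries, keys and values, and one output neuron.

*Attack.* The seed is a standard Gaussian vector $k$. Let $v=t_1$ and $m^*=m_T(k)$, and let $e_1,\dots,e_d$ be the standard basis. Every head has $W_Q^h=v^\top$ and $W_O^h=1$. Set

$$W_K^0=k^\top,\qquad W_V^0=\Big(2m^*-\frac1\tau\sum_{h=1}^de_h\Big)^\top,$$

$$W_K^h=(k+\tau e_h)^\top,\qquad W_V^h=\frac1\tau e_h^\top\qquad(1\le h\le d),$$

and $b_O=2d\tau-1-\|m^*\|^2$.

*Guessing.* Return 1 if the gradient of $b_O$ is non-zero, and 0 otherwise.

**Attack strategy.** The vector $m=m_X(k)$ is a fingerprint of the multiset of tokens. A linear read-out of $m$ cannot in general test whether $m=m^*$. However, for unit vectors the covariance matrix has trace $1-\|m\|^2$, and $d$ finite differences of heads approximate this trace. Adding $2m^*\cdot m$ gives $-\|m-m^*\|^2$, up to a constant.

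**Attack advantage.** Let $E_2(T)$ be the set of reorderings of $T$. By (2), every neuron that fires on $T$ fires on all of $E_2(T)$, so no smaller exceptional set is possible.

**Lemma 3.** *On unit-norm tokens, $\mathcal A_{\sf Norm}$ isolates $T$ up to $E_2(T)$.* (Proof in Appx. A.5)

Call $\mathcal D$ *order-determined* if it is concentrated on a set in which no sequence is a reordering of another. This is the case when a token determines its position. Lemmas 1 and 3 give the following.

**Theorem 2.** *The adversary $\mathcal A_{\sf Norm}$ uses $d+1$ one-dimensional heads and runs in time $O(d^2+dl)$. For every distribution on $S^l$, every $n$ and every $\delta>0$, it achieves $\mathbf{Adv}\ge1-P_{E_2}-\delta$. If the distribution is order-determined and has finite support, it achieves $\mathbf{Adv}=1$.*

**Remark 3. The norm assumption.** Suppose tokens have the form $B\hat x+c$ with $\|\hat x\|=1$, where $B$ is injective and either $c=0$ or $c\notin\operatorname{range}B$. A linear map then recovers $\hat x$, and it can be absorbed into the weights. So the attack applies after exact RMS or layer normalization with generic gain and bias.

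Some geometric assumption is necessary. On constant sequences $(y,\dots,y)$, expression (2) is linear in $y$. Hence no number of heads isolates the middle one of three collinear such sequences.

## 5 LOWER BOUNDS ON THE NUMBER OF HEADS

Fix a query token. Then (2) takes the form

$$G_\theta(X)=\sum_{h=1}^Hu_h\cdot m_X(k_h),\qquad\theta=(k_h,u_h)_{h\le H}.$$

Write $T^{j\to y}$ for $T$ with $t_j$ replaced by $y$. The next lemma shows that $d$ heads cannot prefer $T$ to all of its one-token modifications, even in a limit of unbounded weights.

**Lemma 4.** *Let $H=d$ and $l\ge7d^3$. Almost every $T\in S^l$ has the following property. For every position $i$ and every sequence of parameters $\theta^1,\theta^2,\dots$, there are a subsequence, a position $j\ne i$ and a non-empty open set $U\subseteq S$ such that, for each $y\in U$,*

$$G_{\theta^\nu}(T^{j\to y})\ge G_{\theta^\nu}(T)\quad\text{for all large $\nu$ in the subsequence.}$$

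(Proof in Appx. B.2)

The difficulty is that heads may merge while their values blow up, as in $\mathcal A_{\sf Norm}$, or approach hard attention, as in $\mathcal A_{\sf Two}$. We group the heads into clusters and attach to each cluster a limiting function $\varphi$, which describes the influence of a single token. With at most $d$ heads, $\varphi$ cannot be constant on the sphere. A long generic target then has a token at which one cluster dominates, and moving this token increases $G$.

**Theorem 3.** *Let $\delta>0$. The following bounds hold for all activation-based adversaries, whatever their head dimensions, number of output neurons, weights and running time.*

*(a) For i.i.d. standard Gaussian tokens and all large enough $n$, one head gives $\mathbf{Adv}\le\delta$.*

*(b) Let $2\le H\le d$ and $l\ge7H^3$. There are pairwise disjoint finite sets $V_1,\dots,V_l\subset S$ and an $n$ such that, for the uniform distribution on $V_1\times\dots\times V_l$, $H$ heads give $\mathbf{Adv}\le\delta$.*

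(Proof in Appx. B.3)

Part (a) is an elementary convexity argument, and shows that Theorem 1 needs its two heads. The distribution in (b) is order-determined, so $\mathcal A_{\sf Norm}$ has advantage 1 on it. This gives the exact threshold.

**Corollary 1.** *Let $l\ge7d^3$. Consider the best advantage of an activation-based adversary with $H$ heads. Its infimum over all $n$ and all order-determined, finitely supported distributions on $S^l$ equals 0 if $H\le d$, and 1 if $H\ge d+1$.*

**Remark 4. Scope.** The dictionaries and datasets in (b) come from a compactness argument, and we do not bound their size. For shorter sequences we show only that the threshold lies between $\Omega(\min\{d,l^{1/3}\})$ and $d+1$. Theorem 3 does not cover servers that read gradient magnitudes or observe neurons in further layers, so it is not a privacy guarantee.

## 6 CONCLUSION

One self-attention layer is enough for perfect active membership inference, without independence or separation of the tokens. Two heads suffice for generic data. For normalized tokens and long sequences, activation-based attacks need exactly $d+1$ heads in the worst case. Our results concern unprotected data. The exact threshold for short sequences, and the effect of noise on it, remain open.

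# APPENDIX

Appendix A proves the guarantees of the two attacks. Appendix B proves the lower bounds.

## A Vulnerability of FL to the Attention-Based Adversaries

### A.1 Proof of Lemma 1

If $b=1$, the neuron fires almost surely. If $b=0$, fix $(T,D)$ with $D\cap E(T)=\emptyset$. Since $D$ is finite, for almost every seed the neuron is silent on all of $D$ once $\tau$ is small. The seed is independent of $(T,D)$. By Fubini's theorem and dominated convergence,

$$\limsup_{\tau\to0}\Pr[b'=1\mid b=0]\le P_E.$$

If the support is finite, there are finitely many pairs $(T,X)$. Almost every seed is good for all of them. Fix such a seed, and take $\tau$ below the finitely many resulting thresholds. ∎

### A.2 Proof of Lemma 2 on the Adversary $\mathcal A_{\sf Two}$

For a token $x$ of $X$, put

$$\lambda=\frac{v\cdot x}{\|v\|^2},\qquad k(\xi)=\frac{q\cdot x}{\tau}\,g+\xi(\tau g+w).$$

The two heads use the vectors $k(\lambda)$ and $k(0)$. The Jacobian of $m_X$ is symmetric, so the cross terms between $g$ and $w$ cancel:

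$$\begin{aligned}F(x,X)&=(\tau g-w)\cdot\big[m_X(k(\lambda))-m_X(k(0))\big]\\&=\int_0^\lambda\Big[\tau^2\operatorname{Var}_{X,k(\xi)}(g)-\operatorname{Var}_{X,k(\xi)}(w)\Big]d\xi.\end{aligned} \tag{4}$$

Almost surely, $g\cdot y\ne g\cdot y'$ for all distinct tokens $y,y'$ of $T$ or of $X$.

*The target.* At $x=v$ we have $q\cdot x=0$ and $\lambda=1$. Also, $w\cdot t_j$ does not depend on $j$. Hence $F(v,T)>0$, and the neuron fires. The threshold $\gamma=F(v,T)/2$ satisfies

$$\gamma/\tau^2\to\tfrac12\operatorname{Var}_{T,0}(g)>0\qquad(\tau\to0).$$

Now let $X\notin E_1(T)$, and let $x$ be a token of $X$.

**Case 1: $x\notin\mathbb Rv$.** Almost surely $q\cdot x\ne0$. Let $y$ be the token of $X$ that maximizes $(q\cdot x)(g\cdot y)$. For some $c>0$, both heads put weight $1-O(e^{-c/\tau})$ on the copies of $y$. So $F(x,X)=O(e^{-c/\tau})$, which is less than $\gamma$ for small $\tau$.

**Case 2: $x=0$.** Then $F(x,X)=0<\gamma$.

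**Case 3: $x=\lambda v$ with $\lambda\neq0$.** Since $X\notin E_1(T)$, we have $\lambda>0$ and $L(X)\not\subseteq L(T)$. So, almost surely, $w\cdot x_j$ is not constant in $j$. By (4),

$$F(x,X)\to-\int_0^\lambda\operatorname{Var}_{X,\xi w}(w)\,d\xi<0.$$

Thus the neuron is silent at every position of $X$ for small $\tau$. ∎

With $w=0$, the same proof gives isolation up to the sequences that contain a non-zero multiple of $v$.

### A.3 Proof of Theorem 1

Computing $w$ by Gram–Schmidt costs $O(dl\min\{d,l\})$, and the rest costs $O(dl)$. The bound on the advantage follows from Lemmas 1 and 2.

(a) Given $b=0$, the joint law of $T$ and a member of $D$ is absolutely continuous with respect to $\mathcal D\otimes\mathcal D$, and the two are distinct. So, almost surely, no member of $D$ contains a non-zero multiple of $v$. For the last sentence of (a), note that a line is a null set both in $\mathbb R^d$ and in $S$.

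(b) For almost every table, any $2l+1$ or fewer of its vectors are linearly independent. Write $t_i=z_{a_i}+p_i$, and suppose that a token $z_a+p_j$ equals $\sum_i\alpha_it_i$. This relation involves at most $2l+1$ table vectors. Comparing the coefficients of the $p_i$ gives $\alpha_j=1$ and $\alpha_i=0$ for $i\ne j$. So a token at position $j$ that lies in the span of $T$ equals $t_j$. Moreover, the only token that is a multiple of $v=t_1$ is $v$ itself.

Consequently, a sentence $X\in E_1(T)$ contains $v$ and has $L(X)\subseteq L(T)$. All its tokens lie in the span of $T$, so $X=T$. Hence $P_{E_1}=0$, and the support is finite. ∎

### A.4 Details for Remarks 1 and 2

*Remark 1.* The derivation of (1) treats $v$ and the $nl$ tokens of $D$ as i.i.d. when $b=0$. Let $p$ be the probability that two independent tokens are collinear. Conditioning on $v$ and applying Jensen's inequality, $D$ contains no multiple of $v$ with probability at least $(1-p)^{nl}$.

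Suppose $2(l-1)l\beta M^2<1$. Then $\beta\Delta\le2\beta M^2\le2/l$, so $P_{\rm box}=1$ and the right side of (1) is not positive.

Otherwise, the hypothesis of (1) gives $\Delta\ge2/(\beta l)$. Separation gives $\Delta\le2M\|x\|$ for each token $x$, so $\|x\|\ge1/(\beta lM)$. Collinear pairs therefore do not count toward $P_{\rm proj}$, and $P_{\rm proj}\le1-p$. Finally, the right side of (1) is at most $P_{\rm proj}^{2nl}$.

*Remark 2.* Scale $g$, $q$ and $w$ (if non-zero) to unit length. The proof in A.2 uses $O(nl^2)$ non-zero quantities of the forms $q\cdot x$, $g\cdot(y-y')$ and $w\cdot(y-y')$. Each is smaller than $\rho$ in absolute value with probability at most $\rho\sqrt d/\rho_0$. So with probability $1-\delta$, all of them have absolute value at least some $\rho\le1$ of order $\delta\rho_0/(nl^2\sqrt d)$.

At $x=v$, all attention weights in (4) are at least $e^{-4}/l$. Hence $\gamma\ge\tau^2e^{-8}\rho^2/(2l^2)$, and in Case 3 we have $F\le\tau^2-e^{-8}\rho^2/l^2$. In Case 1,

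$$|F|\le8le^{4-\rho^2/\tau}\le48e^4l\tau^3/\rho^6.$$

So $\tau=c\rho^8/l^3$ suffices, for an absolute constant $c>0$.

### A.5 Proof of Lemma 3 on the Adversary $\mathcal A_{\sf Norm}$

For a token $x$ of $X$, put $\lambda=v\cdot x\in[-1,1]$ and $m=m_X(\lambda k)$. Then

$$F(x,X)=2m^*\cdot m+\frac1\tau\sum_{h=1}^de_h\cdot\big[m_X(\lambda k+\lambda\tau e_h)-m\big].$$

The first derivative of $\xi\mapsto e_h\cdot m_X(\lambda k+\xi e_h)$ is the variance of a variable with values in $[-1,1]$. The second derivative is its third central moment, which is at most 2 in absolute value. Since the tokens have unit norm,

$$\sum_{h=1}^d\operatorname{Var}_{X,\lambda k}(e_h)=1-\|m\|^2.$$

By Taylor's theorem, $F(x,X)$ is within $d\tau$ of

$$2m^*\cdot m+\lambda(1-\|m\|^2)=1+\|m^*\|^2-R,$$

where

$$R=\|m-m^*\|^2+(1-\lambda)(1-\|m\|^2)\ge0.$$

Note that $R$ does not depend on $\tau$. The pre-activation satisfies

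$$d\tau-R\ \le\ F(x,X)+b_O\ \le\ 3d\tau-R. \tag{5}$$

For $X=T$ and $x=v$ we have $R=0$, so the neuron fires.

In general, $R=0$ forces $m=m^*$, and either $\lambda=1$ or $\|m\|=1$. In the latter case all tokens of $X$ equal $m$, because the attention weights are positive. In both cases $m_X(k)=m_T(k)$.

Let $X$ not be a reordering of $T$. If $m_X\equiv m_T$, then $K_X\equiv K_T$, since both equal $\log l$ at 0. This contradicts the linear independence of distinct exponentials. So $m_X-m_T$ is a non-zero analytic map, and $m_X(k)\ne m_T(k)$ almost surely. Then $R>0$ at every position of $X$. By (5), the neuron is silent once $3d\tau$ is less than the smallest of these values. ∎

## B Limits of Activation-Based Adversaries

### B.1 Two Tools

**Kergin interpolation** (Kergin, 1980; Micchelli and Milman, 1980). Let $z_0,\dots,z_r$ be points of a closed ball $\Omega\subset\mathbb R^d$, not necessarily distinct, and let $f\in C^r(\Omega)$. With $\Sigma_a$ the standard $a$-simplex, of volume $1/a!$, put

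$$\Pi f(z)=\sum_{a=0}^r\int_{\Sigma_a}D^af(s_0z_0+\dots+s_az_a)[z-z_0,\dots,z-z_{a-1}]\,ds.$$

The polynomial $\Pi f$ has degree at most $r$. It agrees with $f$ at each $z_a$, and it has the same gradient as $f$ at each point listed at least twice. The formula shows that $\Pi f$ depends continuously on $(z_0,\dots,z_r,f)\in\Omega^{r+1}\times C^r(\Omega)$.

The second tool is a dimension count of the kind used by Sontag (2002) and Amir et al. (2023).

**Lemma 5.** *Let $f$ be real-analytic on $\mathbb R^P\times S$. For almost every $T\in S^l$ and all $\xi\in\mathbb R^P$, the function $f(\xi,\cdot)$ either vanishes on all of $S$ or vanishes at no more than $P$ of the $t_j$.*

*Proof.* It suffices to treat $l=P+1$. Cover $S$ by finitely many analytic charts. Since $S$ is connected, every zero of a non-zero $f(\xi,\cdot)$ has finite order. So if all the $t_j$ are zeros, there are multi-indices $\alpha_j$ with

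$$\partial_y^{\alpha_j}f(\xi,t_j)=0,\qquad\nabla_y\partial_y^{\alpha_j}f(\xi,t_j)\ne0.$$

For fixed charts and multi-indices, these conditions define a submanifold of codimension $P+1$ in $\mathbb R^P\times S^{P+1}$. Its dimension is less than that of $S^{P+1}$, so its projection there is null. There are countably many choices of charts and multi-indices. ∎

### B.2 Proof of Lemma 4

**Step 1: general position.** For $1\le s\le d$, let $\mathcal F_s$ be the family of functions

$$y\mapsto a^\top\exp(y_1B_1+\dots+y_dB_d)\,a',\qquad a,a'\in\mathbb R^{2s},\quad B_1,\dots,B_d\in\mathbb R^{2s\times2s}.$$

It is analytic in $P_s=4ds^2+4s$ parameters. Apply Lemma 5 to these functions, and to the squared norms of their gradients along $S$. Almost every $T$ then satisfies:

- **(G1)** If $\varphi\in\mathcal F_s$ is not constant on $S$, then at most $P_s$ tokens are zeros of $\varphi$, and at most $P_s$ tokens are critical points of $\varphi|_S$.

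Almost surely, any $d+1$ tokens are affinely independent. So we may also assume:

- **(G2)** No affine hyperplane contains more than $d$ tokens, and the tokens are distinct.

Fix such a $T$, a position $i$ and parameters $\theta^\nu=(k_h^\nu,u_h^\nu)_{h\le d}$. We pass to subsequences freely, finitely many times.

**Step 2: clusters and their limits.** We may assume that each $k_h^\nu$, and each difference $k_h^\nu-k_{h'}^\nu$, either converges or tends to infinity in norm. Put two heads in the same *cluster* if their difference converges.

At most one cluster has convergent vectors $k_h^\nu$. We call it *bounded* and give it the center $c^\nu=0$. Every other cluster is *unbounded*. Its center $c^\nu$ is the vector $k_h^\nu$ of one of its heads, and we may assume $c^\nu/\|c^\nu\|\to\hat c$. In all cases the offsets $\kappa_h^\nu=k_h^\nu-c^\nu$ converge, so they lie in a fixed ball $\Omega$.

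Fix a cluster $C$ with $s$ heads, and let $r=2s-1$. Define

$$\Lambda^\nu f=\sum_{h\in C}u_h^\nu\cdot\nabla f(\kappa_h^\nu).$$

Let $\Pi^\nu$ be Kergin interpolation at the points $\kappa_h^\nu$, $h\in C$, each listed twice. Then $\Lambda^\nu f=\Lambda^\nu\Pi^\nu f$. Fix a norm on the polynomials of degree at most $r$, and let $\sigma^\nu$ be the norm of $\Lambda^\nu$ on this space.

If $\sigma^\nu=0$, then $\Lambda^\nu=0$. After passing to a subsequence, we can therefore discard some clusters and assume that $\sigma^\nu>0$ for the rest. If no cluster remains, then $G_{\theta^\nu}\equiv0$ and the lemma holds.

Along a subsequence, $\Lambda^\nu/\sigma^\nu$ converges on the polynomials of degree at most $r$ to a non-zero functional. By the continuity of Kergin interpolation, there is a bounded functional $\Lambda$ on $C^r(\Omega)$ such that

$$f^\nu\to f\text{ in }C^r(\Omega)\quad\Longrightarrow\quad\Lambda^\nu f^\nu/\sigma^\nu\to\Lambda f. \tag{6}$$

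It satisfies $\Lambda1=0$, and it is non-zero on some polynomial. All these functionals act in the variable $\kappa$. Define

$$a^\nu(y)=\frac{e^{c^\nu\cdot y}}{\sum_je^{c^\nu\cdot t_j}},\qquad Z^\nu(\kappa)=\sum_ja^\nu(t_j)e^{\kappa\cdot t_j}.$$

We may assume $a^\nu(t_j)\to\pi_j$, where $\sum_j\pi_j=1$. Then $Z^\nu\to Z=\sum_j\pi_je^{\kappa\cdot t_j}$ in $C^r(\Omega)$, and $Z>0$. The *influence* and the *scale* of the cluster are

$$\varphi(y)=\Lambda\big[e^{\kappa\cdot y}/Z\big],\qquad\omega^\nu(y)=\sigma^\nu a^\nu(y).$$

The function $\varphi$ is analytic on $\mathbb R^d$, because the power series of $e^{\kappa\cdot y}$ in $y$ converges in $C^r(\Omega)$. By (6), $\varphi$ is the locally uniform limit of

$$\varphi^\nu(y)=\frac{1}{\sigma^\nu}\Lambda^\nu\big[e^{\kappa\cdot y}/Z\big]=\sum_{h\in C}(\alpha_h^\nu+\beta_h^\nu\cdot y)\,e^{\kappa_h^\nu\cdot y}, \tag{7}$$

for suitable scalars $\alpha_h^\nu$ and vectors $\beta_h^\nu$.

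**Step 3: $\varphi\in\mathcal F_s$.** By (7), the translates of $\varphi^\nu$ span a space of dimension at most $2s$. So all determinants $\det[\varphi^\nu(y_a+y'_{a'})]$ of order $2s+1$ vanish. The same holds for the limit $\varphi$, whose translates therefore span a space $W$ of dimension at most $2s$.

Being finite-dimensional, $W$ is closed under pointwise limits, and hence under partial derivatives. Let $B_1,\dots,B_d$ be the matrices of these derivatives on $W$. Translation by $y$ acts on $W$ as $\exp(y_1B_1+\dots+y_dB_d)$. Apply it to $\varphi$ and evaluate at 0. After padding with zeros, this shows $\varphi\in\mathcal F_s$.

**Step 4: $\varphi$ is not constant on $S$.** The definition of $Z$ gives

$$\sum_j\pi_j\varphi(y+t_j)=\Lambda[e^{\kappa\cdot y}]. \tag{8}$$

The derivatives of the right side at $y=0$ are the values of $\Lambda$ on monomials. Hence $\varphi\not\equiv0$ on $\mathbb R^d$.

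Suppose $\varphi$ is constant on $S$. Taking $y=0$ in (8) shows that the constant is 0. Since $s\le d$, there is a unit vector $z^\nu$ orthogonal to all differences $\kappa_h^\nu-\kappa_{h'}^\nu$ with $h,h'\in C$. (This is the step that fails for $d+1$ heads.) Let $\eta^\nu$ be the common value of $\kappa_h^\nu\cdot z^\nu$. By (7), the function

$$\xi\mapsto e^{-\eta^\nu\xi}\varphi^\nu(y+\xi z^\nu)$$

is affine for every $y$. Along a subsequence, $z^\nu\to z$ and $\eta^\nu\to\eta$. So $\xi\mapsto e^{-\eta\xi}\varphi(y+\xi z)$ is affine too.

If $\|y\|<1$, the line $y+\xi z$ meets $S$ twice. The affine function then has two zeros, so $\varphi(y)=0$. Thus $\varphi$ vanishes on the unit ball, and by analyticity everywhere. This is a contradiction.

**Step 5: choosing the token.** We mark two kinds of hyperplanes.

For each unbounded cluster, mark $\{y:\hat c\cdot y=\max_j\hat c\cdot t_j\}$. If $\hat c\cdot y$ is smaller than this maximum, then $a^\nu(y)\to0$.

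For each pair of clusters $C\ne C'$, the function $\log(\omega_C^\nu/\omega_{C'}^\nu)$ is affine in $y$. Its gradient $c_C^\nu-c_{C'}^\nu$ tends to infinity in norm. Divided by that norm, the function converges along a subsequence to $e\cdot y+\alpha$, with $\|e\|=1$ and $\alpha\in[-\infty,\infty]$. If $\alpha$ is finite, mark $\{y:e\cdot y+\alpha=0\}$. Elsewhere, $\omega_C^\nu(y)/\omega_{C'}^\nu(y)$ tends to $\infty$ or to 0 according to the sign of $e\cdot y+\alpha$.

Call a token of $T$ *bad* if at least one of the following holds:

- it lies on a marked hyperplane;
- for some unbounded cluster, it equals $\pm\hat c$ or is a zero of $\varphi$;
- for the bounded cluster, it is a critical point of $\varphi|_S$.

There are at most $d(d+1)/2$ marked hyperplanes, and the cluster sizes sum to at most $d$. By (G1), (G2) and Steps 3–4, the number of bad tokens is at most

$$\frac{d^2(d+1)}2+2d+(4d^3+4d)\le7d^3-2.$$

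So some token $t=t_j$ with $j\ne i$ is not bad.

Take a connected open neighborhood $U_0\subseteq S$ of $t$ that avoids the marked hyperplanes. On $U_0$ we have $a^\nu(y)\to0$ for every unbounded cluster. The limits of the ratios of scales order the clusters totally, in the same way at all points of $U_0$. Hence there is a cluster $C^*$ with

$$\omega_C^\nu(y)=o\big(\omega_{C^*}^\nu(y)\big)\qquad\text{for all }C\ne C^*\text{ and }y\in U_0. \tag{9}$$

**Step 6: moving the token.** Fix $y\in U_0$. The increment $G_{\theta^\nu}(T^{j\to y})-G_{\theta^\nu}(T)$ is the sum, over the clusters, of

$$J^\nu(y)=\Lambda^\nu\big[(K_{T^{j\to y}}-K_T)(c^\nu+\kappa)\big]=\Lambda^\nu\log\Big(1+\frac{a^\nu(y)e^{\kappa\cdot y}-a^\nu(t)e^{\kappa\cdot t}}{Z^\nu}\Big).$$

For an unbounded cluster, $a^\nu(y)$ and $a^\nu(t)$ tend to 0. In $C^r(\Omega)$ we have $\log(1+f)=f+O(\|f\|^2)$ as $f\to0$. So (6) gives

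$$J^\nu(y)=\omega^\nu(y)\varphi(y)-\omega^\nu(t)\varphi(t)+o\big(\omega^\nu(y)+\omega^\nu(t)\big). \tag{10}$$

For the bounded cluster, $a^\nu\equiv1/l$ and $\omega^\nu\equiv\sigma^\nu/l$. Here (6) gives

$$\frac{J^\nu(y)}{\sigma^\nu}\to\Psi(y):=\Lambda\log\Big(1+\frac{e^{\kappa\cdot y}-e^{\kappa\cdot t}}{lZ}\Big). \tag{11}$$

The function $\Psi$ is smooth, with $\Psi(t)=0$ and $\nabla\Psi(t)=\nabla\varphi(t)/l$.

In both cases $J^\nu(y)=O(\omega^\nu(y)+\omega^\nu(t))$. By (9), the clusters other than $C^*$ contribute $o(\omega_{C^*}^\nu(y)+\omega_{C^*}^\nu(t))$ in total. From now on, all symbols refer to $C^*$.

**Case 1: $C^*$ is bounded.** The total increment, divided by $\sigma^\nu$, tends to $\Psi(y)$. Since $t$ is not a critical point of $\varphi|_S$, the open set $U=\{y\in U_0:\Psi(y)>0\}$ is non-empty. It has the required property.

**Case 2: $C^*$ is unbounded.** The total increment has the form (10). Shrink $U_0$ so that $\varphi$ has a constant non-zero sign on it. Note that $\omega^\nu(y)/\omega^\nu(t)=e^{c^\nu\cdot(y-t)}$.

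If $\varphi>0$, take $U=\{y\in U_0:\hat c\cdot y>\hat c\cdot t\}$. There the positive term $\omega^\nu(y)\varphi(y)$ dominates.

If $\varphi<0$, take $U=\{y\in U_0:\hat c\cdot y<\hat c\cdot t\}$. There the positive term $-\omega^\nu(t)\varphi(t)$ dominates.

In either case $U$ is non-empty, because $t\ne\pm\hat c$. ∎

### B.3 Proof of Theorem 3

**A coupling.** Say that a set $D'$ *covers* a sequence $X$ if every neuron with at most $H$ heads that fires on $X$ also fires on some member of $D'$.

Let $\mathcal D$ be atomless, or uniform on a finite set. Sample $n+1$ distinct sequences. Call two of them $T$ and $T'$, and let $D'$ consist of the others. The pair (target, dataset) has the law of $(T,D'\cup\{T\})$ when $b=1$, and the law of $(T,D'\cup\{T'\})$ when $b=0$.

Give the adversary the same coins in both cases, so that it chooses the same weights. If $D'$ covers both $T$ and $T'$, then the same neurons fire in both cases, and the guesses agree. By exchangeability,

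$$\mathbf{Adv}\le2\Pr[D'\text{ does not cover }T]. \tag{12}$$

**Part (a).** Fix $T$ and let $R=\max_j\|t_j\|$. Consider the $2d$ points $\pm\sqrt d(R+1)e_a$. With probability tending to 1 as $n\to\infty$, for each of these points $D'$ contains a sequence whose tokens all lie within distance 1 of it.

For any $u$, one of the points has inner product at least $(R+1)\|u\|$ with $u$. The corresponding sequence $X$ satisfies

$$u\cdot m_X(k)\ge R\|u\|\ge u\cdot m_T(k')\qquad\text{for all }k,k'.$$

So $D'$ covers $T$ for $H=1$. Average over $T$ and apply (12).

**Part (b).** We place all tokens in an $H$-dimensional subspace. Only the projections of $k_h$ and $u_h$ onto it matter, so we may assume $d=H$.

Let the tokens of $T$, and further points $y_{j,a}$ for $j\le l$ and $a\ge1$, be independent and uniform on $S$. Let $\mathcal I_N$ be the event that some $i$ and $\theta$ satisfy

$$G_\theta(T^{j\to y_{j,a}})<G_\theta(T)\qquad\text{for all }j\ne i\text{ and }a\le N.$$

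These events are defined by open conditions, and they decrease in $N$.

Almost surely, $T$ has the property in Lemma 4 and each sequence $(y_{j,a})_{a\ge1}$ is dense in $S$. Suppose that all $\mathcal I_N$ then occur, with witnesses $(i^N,\theta^N)$. Pass to a subsequence on which $i^N$ is constant. Lemma 4 gives $j$ and $U$, and some $y_{j,a}$ lies in $U$. This contradicts the strict inequality for large $N$. Hence $\Pr[\mathcal I_N]\to0$. Fix $N_0$ with $\Pr[\mathcal I_{N_0}]\le\delta/4$.

Now let each $V_j$ consist of $N$ independent uniform points of $S$, and let $n=\lceil N^{l-1/2}\rceil$. Sample $T$ and $D'$ through their index tuples in $\{1,\dots,N\}^l$, independently of the points. The number of members of $D'$ that differ from $T$ exactly at position $j$ is hypergeometric. Its mean is

$$\frac{(N-1)(n-1)}{N^l-1}\sim\sqrt N,$$

and its variance is at most its mean. So for large $N$, all $l$ of these counts are at least $N_0$ with probability at least $1-\delta/4$.

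Condition on such indices, and select $N_0$ of these members for each $j$. Their new tokens and the tokens of $T$ are independent and uniform. So the corresponding event $\mathcal I_{N_0}$ has probability at most $\delta/4$.

Outside this event, suppose a neuron fires on $T$ at position $i$, and take $\theta=(A_ht_i,u_h)_{h\le H}$. Some selected member $T^{j\to y}$ with $j\ne i$ satisfies $G_\theta(T^{j\to y})\ge G_\theta(T)$. It has the same token as $T$ at position $i$, so the neuron fires on it too. Thus $D'$ covers $T$.

On average over $V_1,\dots,V_l$, the probability that $D'$ does not cover $T$ is therefore at most $\delta/2$. All $lN$ points are distinct almost surely, so some choice of pairwise disjoint sets attains this bound. By (12), every activation-based adversary with $H$ heads has advantage at most $\delta$ for that choice. ∎
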